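\documentclass{amsart}

\usepackage{amssymb}
\usepackage{tikz}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{open}{Open Problems}

\newcommand{\PSPACE}{\ensuremath{\mathrm{PSPACE}}}

\title[Sequential coloring on uncolored trees]{Sequential coloring with three or more colors is PSPACE-complete on uncolored trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In \textsc{Sequential $k$-coloring}, two players take turns properly coloring the vertices of a graph in a prescribed order, and a player with no legal move loses. We show that for every fixed $k\ge 3$, finding the winner is \PSPACE-complete on trees in which no vertex is colored in advance. This holds for trees of maximum degree $k$ and pathwidth at most $3$, and separately for trees of radius at most $10$. Neither the number of colors nor the degree can be lowered unless $\mathrm{P}=\PSPACE$. The hardness results also hold for mis\`ere play and for Bodlaender's construction variant. With three colors, that variant was known to be hard on graphs of bounded pathwidth, and its complexity on subcubic graphs had been left open.
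\end{abstract}

\maketitle

\section{Introduction and Background}

Among the six impartial coloring games studied by Beaulieu, Burke and Duch\^ene \cite{BBD}, \textsc{Sequential $k$-coloring} gives the players the least freedom. The next vertex is always prescribed, and only its color is chosen.

\begin{definition}
A starting position of \textsc{Sequential $k$-coloring} is an uncolored graph with a linear order on its vertices. Alice and Bob move alternately, Alice first. A move paints the first uncolored vertex with one of $k$ colors that does not appear on any of its neighbors. The vertex is \emph{blocked} if there is no such color when its turn comes. The game ends when a vertex is blocked or all vertices are painted. A player who cannot move loses under \emph{normal} play and wins under \emph{mis\`ere} play. In the \emph{construction} variant, Alice wins exactly when all vertices are painted.
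\end{definition}

With two colors, the game is solved on paths in \cite{BBD} by removing, one after another, the vertices at which a player has no real choice. With three colors paths are trivial, since nothing can be blocked. This suggests a question: is there an efficient algorithm, of this kind or any other, for three or more colors on \emph{trees}?

There are reasons to expect one. Painting a vertex of a tree separates its branches for the rest of the game, and two parts of the board communicate only through a single edge. Moreover, the hardness proofs of \cite{BBD} for proper and $2$-distance coloring give each color a fixed meaning by painting some vertices beforehand. In a general graph one can attach the gadgets to a common clique instead. Neither device is available in an uncolored tree. Nevertheless, trees are as hard as general graphs.

The \emph{$\ell$-subdivision} of a graph is obtained by inserting $\ell$ new vertices into every edge.

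\begin{theorem}\label{main}
Fix $k\ge3$. Under normal play, under mis\`ere play, and in the construction variant, deciding whether Alice wins a starting position of \textsc{Sequential $k$-coloring} is \PSPACE-complete on each of the following classes:
\begin{itemize}
\item[(a)] trees of maximum degree $k$ and pathwidth at most $3$;
\item[(b)] trees of radius at most $10$;
\item[(c)] $\ell$-subdivisions of trees of maximum degree $k$, for any fixed even $\ell$.
\end{itemize}
\end{theorem}

The idea is to store a formula in the order of play. Apart from the owners of the moves and some padding, the tree records only its size. In Section~\ref{secCover} we start from a game of covering points by intervals. In Section~\ref{secRace} we turn the endpoints of the intervals into deadlines, in a game where each player wants to commit later than the other. In Section~\ref{secColor} we simulate that game by coloring a tree. Section~\ref{secTrees} proves Theorem~\ref{main} and its consequences.

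\subsection{Earlier Work}

Bodlaender \cite{Bod} introduced the sequential game and its construction variant. He showed that normal play is \PSPACE-complete on general graphs for $k\ge3$ and solvable in polynomial time for $k=2$. Bodlaender and Kratsch \cite{BK} studied both games on bipartite, split and interval graphs. We know of no earlier hardness result on trees.

The closest work is that of Eagling-Vose, Martin, Paulusma, Siggers and Smith \cite{EMPSS}. They prove that the construction variant with three colors is \PSPACE-complete on a class of bounded pathwidth. Their reduction starts from the bounded-width formulas of Atserias and Oliva \cite{AO}, inherits its width from those formulas, and uses triangles and global reference vertices. They leave open whether the game is hard on subcubic graphs and on their subdivisions \cite[Section~8]{EMPSS}. Theorem~\ref{main} answers both questions, and brings the treewidth down to $1$ and the pathwidth down to $3$. Our proof does not use \cite{AO}.

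Some games in which the players choose where to move are known to be hard on trees. For instance, Davies and Kutner \cite{DK} prove this for \textsc{Fjords} on partially colored subcubic trees and their subdivisions, by a different reduction from a scoring game.

Every game in this paper lasts a linear number of moves, so it can be solved in polynomial space. The only hardness result we assume is the \PSPACE-completeness of quantified Boolean formulas in conjunctive normal form with three literals per clause \cite{SM}.

\section{Interval Coverings}\label{secCover}

Until Section~\ref{secTrees}, each move has a prescribed \emph{owner} who makes it, and the owners need not alternate. All intervals are intervals of integers.

\begin{definition}
An instance of \textsc{Covering} consists of an integer $m$, written in unary, and $n$ pairs of intervals $[l_i,r_i]$, $[l'_i,r'_i]$ with
\[
1\le l_i\le r_i<l'_i\le r'_i\le m .
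\]
Each pair has an owner. For $i=1,\dots,n$ in turn, the owner of pair $i$ selects one of its two intervals. Alice wins if the selected intervals cover $[1,m]$, and Bob wins otherwise.
\end{definition}

One-player selection problems of this kind were shown to be NP-complete by Arkin et al.\ \cite{Ark}. The two-player version requires only a routine reduction.

\begin{prop}\label{cover}
\textsc{Covering} is \PSPACE-complete.
\end{prop}

\begin{proof}
Take a quantified formula with three literal occurrences per clause. By adding the clause $x\vee x\vee\neg x$ for each variable $x$, we may assume that every literal occurs. Number the occurrences from $1$ to $m$ so that those of each literal form an interval.

For each variable $x$, in the order of quantification, form a pair from the intervals of $x$ and $\neg x$. Alice owns it if $x$ is existential, and Bob owns it otherwise. Selecting an interval stands for making its literal true. After all these pairs, for each clause with occurrences $j_1,j_2,j_3$, give Alice the pair $\{j_1\},\{j_2\}$ and the pair $\{j_2\},\{j_3\}$.

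With these two pairs she can cover any two of $j_1,j_2,j_3$, but not all three. So she can complete the covering exactly when each clause contains a true literal.
\end{proof}

\section{Races}\label{secRace}

A \emph{switch tree} is a rooted tree, with at least one edge, in which each leaf carries an integer \emph{deadline} and some edges are marked as \emph{switches}. We call its vertices \emph{nodes}. A leaf is a node without children.

Suppose that every switch of a switch tree $T$ has been set to $1$ or $2$. For $u\in\{1,2\}$, a leaf is \emph{$u$-open} if all switches between it and the root are set to $u$. Let $T(u)$ be the least deadline of a $u$-open leaf, or $\infty$ if there is none. The \emph{value} of $T$ is the pair $(T(1),T(2))$. We identify a tree with its value and compare values coordinatewise.

\begin{definition}
An instance of \textsc{Race} consists of two switch trees, Alice's tree $A$ and Bob's tree $B$, a linear order on all their switches, and an owner for each switch. Either player may own switches in either tree. The owners set the switches in the given order, and then Bob chooses $u\in\{1,2\}$. Alice wins if $A(u)\ge B(u)$, and Bob wins otherwise.
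\end{definition}

Exchanging $1$ and $2$ in all moves of a play does not change its winner. This symmetry is what will allow us to play a race on an uncolored board.

A race is \emph{tame} if every node other than the two roots has at most two children, and no edge at a root is a switch. A tame race is \emph{narrow} if each root has one child. It is \emph{shallow} if $A$ has height at most $3$ and $B$ has height at most $4$.

\begin{prop}\label{race}
\textsc{Race} is \PSPACE-complete, both for narrow races and for shallow races.
\end{prop}

\begin{proof}
We reduce from \textsc{Covering}. The point $j$ will be represented by $(-j,j)$ and the interval $[l,r]$ by $(-r,l)$. Say that a value \emph{covers} $j\in[1,m]$ if it is at most $(-j,j)$. Then $(-r,l)$ covers exactly the points of $[l,r]$.

\medskip\noindent\emph{The construction.}
For integers $a<b$, let $F(e;a,b)$ be a root with two leaves of deadlines $a$ and $b$. The edge to the first leaf is a switch named $e$, and the other edge is ordinary. The value of this tree is $(a,b)$ if $e=1$, and $(b,a)$ if $e=2$. Put
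\[
P_0=F(f_0;-m,1),\qquad Q_j=F(d_j;-j,j)\quad(1\le j\le m).
\]
For $1\le i\le n$, form $P_i$ by joining a new root to the root of $F(f_i;-r_i,l'_i)$ by an ordinary edge, and to the root of $F(f'_i;-r'_i,l_i)$ by a switch $x_i$. The table gives the value of $P_i$ and the points it covers, with the index $i$ omitted.
\[
\begin{array}{|c|cc|cc|}
\hline
(f,f') & \multicolumn{2}{c|}{x=1} & \multicolumn{2}{c|}{x=2}\\ \hline
(1,1) & (-r',l') & [l',r'] & (-r,l) & [l,r]\\
(1,2) & (-r,l') & \emptyset & (-r,-r') & [1,r]\\
(2,1) & (-r',-r) & [1,r'] & (l',-r) & \emptyset\\
(2,2) & (l,-r) & \emptyset & (l',-r') & \emptyset\\ \hline
\end{array}
\]

The tree $B$ has a root $\rho_B$ and nodes $b_0,\dots,b_n$, and $P_i$ hangs from $b_i$ by a switch $z_i$. The tree $A$ has a root $\rho_A$ and nodes $a_1,\dots,a_m$, and $Q_j$ hangs from $a_j$ by a switch $y_j$. To obtain a narrow race, add the paths $\rho_Bb_0\cdots b_n$ and $\rho_Aa_1\cdots a_m$. To obtain a shallow race, instead join every $b_i$ to $\rho_B$ and every $a_j$ to $\rho_A$. These added edges are ordinary, so in both cases
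\begin{equation}\label{values}
B(u)=\min\{P_i(u):z_i=u\},\qquad A(u)=\min\{Q_j(u):y_j=u\}.
\end{equation}

The switches are set in four rounds.
\begin{enumerate}
\item Alice sets $f_0$. Then Bob sets all the $d_j$.
\item Alice sets all the $f'_i$. Then, for each $i\ge1$, the opponent of the owner of pair $i$ sets $f_i$.
\item For $i=1,\dots,n$, the owner of pair $i$ sets $x_i$.
\item Bob sets all the $z_i$. Then Alice sets all the $y_j$.
\end{enumerate}

\medskip\noindent\emph{The last round.}
After round 3, the values of all $P_i$ and $Q_j$ are known and finite. We claim that Alice wins from there if and only if
\begin{equation}\label{dominate}
\text{for every $j\in[1,m]$ there is $i\in[0,n]$ with $P_i\le Q_j$.}
\end{equation}
If \eqref{dominate} holds, she chooses such an $i$ for each $j$ and sets $y_j=z_i$. By \eqref{values}, $A(u)\ge B(u)$ for both choices of $u$. If \eqref{dominate} fails for some $j$, Bob sets each $z_i$ so that $P_i(z_i)>Q_j(z_i)$. Then $B(u)>Q_j(u)$ for both choices of $u$. He finally chooses $u=y_j$, which gives $A(u)\le Q_j(u)<B(u)$.

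\medskip\noindent\emph{Suppose Alice wins} \textsc{Covering}.
She sets $f_0=2$, so that $P_0=(1,-m)$, and she sets all her switches of round 2 to $1$. In round 3 she follows her winning strategy for \textsc{Covering}. Every pair of Bob's is in row $(1,1)$ of the table, where setting $x_i$ amounts to selecting an interval. Each of her own pairs is in row $(1,1)$ or $(2,1)$. In the latter case she sets $x_i=1$, which covers both intervals, and continues as if she had selected the one her strategy calls for.

Thus every point of $[1,m]$ is covered by some $P_i$. This gives \eqref{dominate} for those $j$ with $d_j=1$. If $d_j=2$, then $Q_j=(j,-j)\ge P_0$. So Alice wins the race.

\medskip\noindent\emph{Suppose Bob wins} \textsc{Covering}.
By the symmetry between $1$ and $2$, we may assume that Alice begins with $f_0=2$. Then $P_0$ covers no point. Bob sets every $d_j=1$, and he sets $f_i=f'_i$ for each of Alice's pairs.

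In round 3 he follows his winning strategy for \textsc{Covering}. Each pair of Alice's is in row $(1,1)$ or $(2,2)$. In the latter case she covers nothing, and he continues as if she had selected $[l_i,r_i]$. If one of his own pairs is not in row $(1,1)$, the table offers him a setting of $x_i$ that covers nothing. He uses it, and continues as if he had followed his strategy.

Each $P_i$ with $i\geq 1$ then covers a subset of the interval selected in a play of \textsc{Covering} that Bob wins. Hence some point $j$ is covered by no $P_i$. As $Q_j=(-j,j)$, condition \eqref{dominate} fails, and Bob wins the race.
\end{proof}

\section{Sequential Colorings}\label{secColor}

Fix $k\ge3$ and a tame race, whose trees $A$ and $B$ have roots $\rho_A$ and $\rho_B$. We build an uncolored rooted tree $G$ in which every vertex has an owner. See Figure~\ref{fig}.

\begin{itemize}
\item Start with $A$ and $B$. Alice owns the nodes of $A$, and Bob owns those of $B$.
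\item Subdivide each edge $e$ by a vertex $v_e$, owned by the opponent of the player who owns the ends of $e$.
\item If $e$ is a switch, give $v_e$ a second child $s_e$, owned by the owner of the switch.
\item Give $s_e$ pendant children, called \emph{guards}, owned by the opponent of the owner of $s_e$. There is one guard if the switch $e$ lies in its owner's tree, and there are $k-3$ guards otherwise.
\item The root $o$ of $G$ belongs to Alice. Its children $t_1,\dots,t_{k-3},p,q,g$ belong to Bob. The vertex $p$ has one child $p'$. The vertex $g$ has two children, $\rho_A$ and $h$, and the only child of $h$ is $\rho_B$. Alice owns $p'$ and $h$.
\end{itemize}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[y=0.95cm,
 al/.style={draw,circle,minimum size=6.5mm,inner sep=0pt},
 bo/.style={draw,rectangle,minimum size=6mm,inner sep=0pt}]
\node[al] (o) at (1.3,3) {$o$};
\node[bo] (p) at (0,2) {$p$};
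\node[al] (pp) at (0,1) {$p'$};
\node[bo] (q) at (1.3,2) {$q$};
\node[bo] (g) at (2.6,2) {$g$};
\node[al] (a) at (1.9,1) {$\rho_A$};
\node[al] (h) at (3.3,1) {$h$};
\node[bo] (b) at (3.3,0) {$\rho_B$};
\draw (o)--(p)--(pp) (o)--(q) (o)--(g)--(a) (g)--(h)--(b);
\node[bo] (up) at (7,3) {};
\node[al] (v) at (7,2) {$v_e$};
\node[bo] (down) at (6.3,1) {};
\node[bo] (s) at (7.7,1) {$s_e$};
\node[al,label=right:{guard}] (gu) at (7.7,0) {};
\draw (up)--(v)--(down) (v)--(s)--(gu);
\end{tikzpicture}
\caption{Left: the top of $G$ for $k=3$. Right: a switch of $B$ owned by Bob. Alice owns the circles and Bob the squares.}
\label{fig}
\end{figure}

The \emph{gates} of $G$ are the non-leaf nodes of $A$ and $B$, the vertices $v_e$, and the vertices $h$ and $g$. Adjacent gates have different owners. The vertices of $G$ are painted by their owners in the following phases. Where the order within a phase is not specified, fix it arbitrarily.
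\begin{enumerate}
\item The vertices $t_1,\dots,t_{k-3}$, and then $p'$.
\item The guards.
\item The vertices $s_e$ in the order of the race, and then $p$.
\item The leaves of $A$ and $B$ by nondecreasing deadline. Among leaves with the same deadline, those of $B$ come first.
\item The vertex $q$.
\item The gates, each after its children.
\item The root $o$.
\end{enumerate}

When the turn of a vertex comes, its painted neighbors are exactly its children. Since the race is tame, every vertex other than $o$, $\rho_A$ and $\rho_B$ has fewer than $k$ children. So only these three vertices can be blocked.

We first describe phase 6. Suppose that phases 1--5 have been played, and let $w$ be a color. Call a vertex painted in those phases \emph{$w$-live} if it has color $w$. Recursively, call a gate \emph{$w$-live} if none of its children is $w$-live. A player \emph{prefers $w$} on a set of gates if that player paints each of their own gates in the set with $w$ whenever this is legal.

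\begin{lemma}\label{gates}
Let $v$ be a gate, and suppose that player $X$ prefers $w$ on the gates of the subtree rooted at $v$. Suppose that play reaches $v$. If $v$ belongs to $X$ and is $w$-live, it receives $w$. If $v$ belongs to the opponent and is not $w$-live, then $w$ is illegal at $v$.
\end{lemma}

\begin{proof}
Use induction on the height of $v$. In the first case, no child of $v$ is $w$-live. Each child is either a non-gate with a color other than $w$, or a gate of the opponent at which $w$ was illegal. So $w$ is legal at $v$. In the second case, $v$ has a $w$-live child. This child is a non-gate or a gate of $X$, and in either case it has color $w$.
\end{proof}

For $T\in\{A,B\}$, let $S(T)$ be the set of colors $w$ for which the root of $T$ is $w$-live. A non-leaf node is $w$-live exactly when, for each edge $e$ to one of its children in $T$, either that child is $w$-live or $e$ is a switch and $s_e$ has color $w$. Say that a leaf $\lambda$ of $T$ \emph{sees} its own color and the colors of all $s_e$ with $e$ between $\lambda$ and the root of $T$. By induction,
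\begin{equation}\label{sees}
S(T)=\{w:\text{every leaf of $T$ sees $w$}\}.
\end{equation}
Also, $g$ is $w$-live if and only if $w\in S(B)\setminus S(A)$.

In the next proof, phases 1--3 leave two relevant colors. Alice wants to keep in $S(A)$ whichever of them Bob keeps in $S(B)$, and the race decides who has to choose first.

\begin{prop}\label{simulate}
The winner of the race has a strategy on $G$ under which no vertex before $o$ is blocked, and $o$ is blocked if and only if that winner is Bob.
\end{prop}

\begin{proof}
Let $X$ be the winner of the race and $Y$ the opponent. Write $T_X,T_Y$ for their switch trees, $\rho_X,\rho_Y$ for the roots of these trees, and $c(v)$ for the color given to $v$.

\medskip\noindent\emph{Phase 1.}
If $X$ is Bob, he gives the $t_i$ distinct colors. In either case, let $Z$ be a set of $k-3$ colors containing those of the $t_i$. If $X$ is Alice, she paints $p'$ with a color outside $Z$. Rename the colors so that the three outside $Z$ are $0,1,2$ and $c(p')\notin\{1,2\}$. In particular, $c(p')=0$ when $X$ is Alice.

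\medskip\noindent\emph{Phase 2.}
Player $X$ paints the guards of the switches owned by $Y$. If such a switch lies in $T_Y$, its one guard gets color $0$. If it lies in $T_X$, its $k-3$ guards get all the colors of $Z$.

\medskip\noindent\emph{Phase 3.}
Player $X$ follows a winning strategy in an imagined play of the race, whose settings $\sigma(e)\in\{1,2\}$ satisfy
\begin{equation}\label{invariant}
c(s_e)\in\{\sigma(e),0\}\ \text{ for $e$ in $T_X$},\qquad
c(s_e)\in\{\sigma(e)\}\cup Z\ \text{ for $e$ in $T_Y$}.
\end{equation}
We check that this can be maintained.

Suppose $Y$ owns $e$. The guards force $c(s_e)\in\{0,1,2\}$ if $e$ is in $T_X$, and $c(s_e)\in\{1,2\}\cup Z$ if $e$ is in $T_Y$. Player $X$ records $\sigma(e)=c(s_e)$ if this color is $1$ or $2$, and $\sigma(e)=1$ otherwise.

Suppose $X$ owns $e$, and let $\sigma(e)$ be the setting given by the winning strategy. If $e$ is in $T_X$, then \eqref{invariant} allows two colors and $s_e$ has one guard. If $e$ is in $T_Y$, then \eqref{invariant} allows $k-2$ colors and $s_e$ has $k-3$ guards. In both cases an allowed color is legal.

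It remains to paint $p$. If $X$ is Bob, he paints it with his winning choice $u\in\{1,2\}$. If $X$ is Alice, then $c(p)\in\{1,2\}\cup Z$. She records $u=c(p)$ if this color is $1$ or $2$, and $u=1$ otherwise. In all cases, $X$ has won the imagined race.

Put $W=\{0,3-u\}$, and call a leaf \emph{open} if it is $u$-open for $\sigma$. From \eqref{invariant} we obtain two facts.
\begin{itemize}
\item[(i)] Above each non-open leaf of $T_X$, some switch $e$ has $c(s_e)\in W$.
\item[(ii)] Above an open leaf of $T_Y$, no switch $e$ has $c(s_e)\in W$.
\end{itemize}

\medskip\noindent\emph{Phase 4.}
Every color is legal on a leaf. By (i), $X$ can paint each non-open leaf of $T_X$ so that it sees both colors of $W$, and does so. All open leaves of $T_X$ get one common color $\alpha\in W$, chosen below. By \eqref{sees}, this ensures $\alpha\in S(T_X)$.

If $T_Y$ has an open leaf, let $\lambda$ be the first one to be painted, and let $\beta$ be its color. By (ii) and \eqref{sees}, we then have $S(T_Y)\cap W\subseteq\{\beta\}$.

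If $X$ is Bob, then $A(u)<B(u)$. So $\lambda$ exists and precedes every open leaf of $B$. Bob chooses $\alpha\in W\setminus\{\beta\}$, and obtains
\begin{equation}\label{bob}
\alpha\in S(B)\setminus S(A).
\end{equation}

If $X$ is Alice, then $B(u)\le A(u)$. If $\lambda$ exists, it precedes every open leaf of $A$, by the rule for ties. Alice chooses $\alpha=\beta$ if $\beta\in W$, and any $\alpha\in W$ otherwise. If $\lambda$ does not exist, then $A(u)=B(u)=\infty$. In that case $A$ has no open leaf, so $W\subseteq S(A)$ and any $\alpha\in W$ will do. In every case,
\begin{equation}\label{alice}
S(B)\cap W\subseteq S(A).
\end{equation}

\medskip\noindent\emph{Phase 5.}
We now fix a color $w\in W$. If $X$ is Bob, he takes $w=\alpha$ and paints $q$ with the other color of $W$. Then $t_1,\dots,t_{k-3},p,q$ carry all colors except $w$.

Suppose $X$ is Alice. If $t_1,\dots,t_{k-3},p,q$ have distinct colors, then the $t_i$ use all of $Z$ and $c(p)=u$. So the one color missing from these vertices lies in $W$, and we call it $w$. If two of these vertices have the same color, then $o$ cannot be blocked, and we take any $w\in W$.

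\medskip\noindent\emph{Phase 6.}
In the subtree rooted at $\rho_X$, player $X$ prefers $w$ if $w\in S(T_X)$, and prefers $\alpha$ otherwise. By Lemma~\ref{gates}, $\rho_X$ receives the preferred color when its turn comes. In particular it is not blocked.

On all other gates $X$ prefers $w$. In addition, $X$ fixes a color $w'\ne w$ and never uses it on a child of $\rho_Y$. This is possible because those children belong to $X$ and, the race being tame, each has only one child and hence at least two legal colors. Thus $\rho_Y$ is not blocked either, and play reaches $o$. By Lemma~\ref{gates}, $c(\rho_Y)\neq w$ if $w\notin S(T_Y)$.

If $X$ is Bob, then \eqref{bob} gives $c(\rho_B)=w$ and $c(\rho_A)\ne w$. Hence $c(h)\ne w$, so Bob paints $g$ with $w$, and $o$ is blocked.

If $X$ is Alice and $w\in S(A)$, then $c(\rho_A)=w$. If $X$ is Alice and $w\notin S(A)$, then $w\notin S(B)$ by \eqref{alice}, so $c(\rho_B)\ne w$ and she paints $h$ with $w$. In both cases $c(g)\ne w$, and $o$ is not blocked.
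\end{proof}

\section{Restricted Classes of Trees}\label{secTrees}

It remains to make the players alternate and to examine the shape of the resulting trees.

\begin{proof}[Proof of Theorem~\ref{main}]
Build $G$ from the race constructed in Proposition~\ref{race}. Use the narrow race for (a) and (c), and the shallow race for (b).

\medskip\noindent\emph{Alternation.}
For mis\`ere play, first transfer $o$ to Bob. This does not affect Proposition~\ref{simulate}. Insert dummy vertices into the order, at most one before each vertex of $G$, so that the owners alternate starting with Alice. Insert two more just before $o$. Let $d$ be the last dummy, and join $d$ to $q$. For (a), connect the dummies into a path that ends at $d$. For (b), connect them into a star centered at the first dummy.

No dummy has more than two earlier neighbors, so none can be blocked. Since $d$ follows $q$, the dummies do not restrict any move in $G$. Proposition~\ref{simulate} therefore still applies.

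Suppose that play reaches $o$, which is the last vertex. In the construction variant, Alice wins exactly when $o$ is not blocked. The same holds under normal play, where she owns $o$, and under mis\`ere play, where Bob owns it. So under each convention, the winner of the coloring game is the winner of the race.

\medskip\noindent\emph{Part (a).}
The root $o$ has degree $k$. Each $s_e$ has degree at most $\max(2,k-2)$, and every other vertex has degree at most $3$.

For the pathwidth we use a standard fact: if deleting the vertices of a path from a tree leaves components of pathwidth at most $t$, then the tree has pathwidth at most $t+1$. In particular, caterpillars have pathwidth at most $1$. Delete the path from $b_n$ to $a_m$, which passes through $\rho_B,h,g,\rho_A$. The component of $o$ is a caterpillar. Each other component comes from one $P_i$ or $Q_j$, together with the switch above it. From this component, delete the path from $v_{z_i}$ to $v_{f'_i}$ (for $i\ge1$), from $v_{z_0}$ to $v_{f_0}$, or from $v_{y_j}$ to $v_{d_j}$, as appropriate. Only caterpillars remain. So the whole tree has pathwidth at most $3$.

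\medskip\noindent\emph{Part (b).}
Since $B$ has height $4$, every vertex below $\rho_B$, guards included, is within distance $9$ of $\rho_B$. Likewise, every vertex below $\rho_A$ is within distance $7$ of $\rho_A$. All these vertices are therefore within distance $10$ of $h$. The remaining ones are within distance $6$ of $h$.

\medskip\noindent\emph{Part (c).}
By (a) we may assume $\ell\ge2$. Start again from $G$, before the dummies are added and before any transfer of $o$. Take the $\ell$-subdivision of $G-p'$, and assign roles to its vertices as follows.

The edge from a leaf $v$ of $G-p'$ to its parent has become a pendant path. The vertex of this path next to the parent takes over the role of $v$. When $v=p$, the following vertex takes over the role of $p'$. The other vertices of these pendant paths are \emph{idle}. They have arbitrary owners and are painted between phases 6 and 7. An idle vertex cannot be blocked, and it restricts no move at a non-idle vertex.

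Every other edge of $G-p'$ has a gate or $o$ as its upper end. Its $\ell$ new vertices become gates, painted in phase 6 with children before parents. Their owners alternate downward from the upper end. Since $\ell$ is even, adjacent gates still have different owners, so Lemma~\ref{gates} still holds. For the same reason, the highest new gate on an edge is $w$-live exactly when the lower end of the edge is. Hence the gate $g'$ that is now a child of $o$ belongs to Bob, and is $w$-live exactly when $w\in S(B)\setminus S(A)$.

As the race is narrow, only $o$ can be blocked. The winner of the race plays phases 1--5 as in Proposition~\ref{simulate}, and then prefers $w$ on all gates. By \eqref{bob}, \eqref{alice} and Lemma~\ref{gates}, $g'$ receives $w$ if that winner is Bob, and does not if that winner is Alice. So Proposition~\ref{simulate} holds for the new tree.

Finally, restore alternation as in (a), attaching the path of dummies to the far end of the pendant path that contains $q$. Since $\ell+1$ is odd, we can add dummies two at a time until their number is a multiple of $\ell+1$. The result is the $\ell$-subdivision of a tree of maximum degree $k$.
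\end{proof}

The theorem completes the classification by number of colors and maximum degree.

\begin{corollary}
Fix positive integers $k$ and $\Delta$. Under normal play, deciding the winner of a starting position of \textsc{Sequential $k$-coloring} on trees of maximum degree at most $\Delta$ is \PSPACE-complete if $\Delta\ge k\ge3$. In all other cases it takes polynomial time.
\end{corollary}

\begin{proof}
Hardness is Theorem~\ref{main}(a). For $k=1$ there are no choices to make, and for $k=2$ Bodlaender's algorithm \cite{Bod} applies. If $\Delta<k$, no vertex can be blocked, so Alice wins exactly when the number of vertices is odd.
\end{proof}

Exhaustive search solves a position with $N$ vertices in time $k^N N^{O(1)}$. Although trees have separators of a single vertex, an exponential dependence on $N$ appears to be necessary.

\begin{corollary}
Fix $k\ge3$, one of the three conventions, and one of the classes of Theorem~\ref{main}. Unless the Exponential Time Hypothesis fails, no algorithm decides the winner on the $N$-vertex trees of that class in time $2^{o(N)}$.
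\end{corollary}

\begin{proof}
Our reductions turn a formula with $M$ clauses and no unused variables into a tree with $O(M)$ vertices. Apply them with all variables existential. Such an algorithm would then solve \textsc{3-Sat} in time $2^{o(M)}$, which contradicts the hypothesis \cite{IPZ}.
\end{proof}

We can also forbid subgraphs, which is the setting of \cite{EMPSS}. The second part below uses the standard subdivision argument of \cite{JMO}.

\begin{corollary}
The following hold under each of the three conventions.
\begin{enumerate}
\item Fix $k\ge3$. For all but finitely many connected graphs $H$, the game is \PSPACE-complete on uncolored trees that do not contain $H$ as a subgraph.
\item Let $\mathcal H$ be a finite set of graphs, none of which is a disjoint union of paths and subdivided claws. For $k=3$, the game is \PSPACE-complete on uncolored trees that contain no member of $\mathcal H$ as a subgraph.
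\end{enumerate}
\end{corollary}

\begin{proof}
For (1), use Theorem~\ref{main}(a) if $H$ has a vertex of degree greater than $k$, and Theorem~\ref{main}(b) if $H$ contains a path with $21$ edges. Only finitely many connected graphs have neither property.

For (2), each member of $\mathcal H$ has a cycle, a vertex of degree at least $4$, or two vertices of degree $3$ in one component. Use Theorem~\ref{main}(c), with $\ell$ greater than the order of every member.
\end{proof}

\begin{open}
For fixed $k\ge3$, three boundaries remain undetermined.
\begin{itemize}
\item Is the game polynomial on caterpillars? Is it hard on trees of pathwidth $2$?
\item What is the least radius at which it is \PSPACE-complete on trees?
\item Does Theorem~\ref{main}(c) hold for odd $\ell$? Our gates depend on the parity of the distances between branch vertices.
\end{itemize}
\end{open}

\section{Conclusions}

Unless $\mathrm{P}=\PSPACE$, the efficient solution of \textsc{Sequential $2$-coloring} on paths has no counterpart for three or more colors on trees. For every fixed $k\ge3$, the game on uncolored trees is \PSPACE-complete as soon as the maximum degree is large enough for a vertex to be blocked. It is also \PSPACE-complete at radius $10$ when the degree is unrestricted.

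In the trees of Theorem~\ref{main}(a), no player can run out of colors before the very last vertex. The difficulty lies in the order of play, which lets distant branches compare two numbers through a single edge: the player who commits later can react to the other's choice.

\end{document}
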